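# Task Splits and the Structural Bias of Cross-Entropy Heads in Class-Incremental Learning: Sharp Thresholds, Limits, and a Regrouping Fix

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax heads trained one task at a time carry a cross-task offset that more data does not remove. The offset does depend on which classes share a task, and we ask how much a choice of this split can achieve. Assume Gaussian features with shared covariance and $T$ tasks of $C$ classes. We show that every configuration of class means has a split under which the offset costs each pair of classes at most $\mathrm{diam}/\sqrt C$ of its Mahalanobis separation, where $\mathrm{diam}$ is the largest distance between two means. The trained weights are left unchanged, and each task's logits receive one constant. The bound does not depend on the dimension or on $T$, and its constant is optimal.

In terms of the ratio $\rho$ of the largest to the smallest squared class distance, an arbitrary split is safe up to $\rho=2$, a random split up to $\rho\sim\sqrt{2C/\ln T}$, and a chosen split up to $\rho=C$. All three thresholds are sharp. With no correction at all, a chosen split still reaches $\rho$ of order $C/\sqrt{\ln C}$. A random class order, by contrast, guarantees only a fraction $(1+o(1))/(T\ln T)$ of the Bayes accuracy, which is less than guessing the task achieves.

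## 1 Introduction

A common recipe for class-incremental learning (CIL) freezes a pretrained backbone, trains a regularized softmax head on each task, and predicts the class with the largest logit overall. Khademi Nori and Wang [2026] computed the population limit of this head for Gaussian features. Each task's logits are centered on that task's own classes, so comparisons across tasks are offset. They exhibit splits on which the resulting error persists at every margin, and they propose correcting the weights after training.

Their offset is unaffected by the sample size and by the order of the tasks. It is, however, a function of the *split*, the partition of the classes into tasks. Benchmarks draw the split at random, and a learner that can schedule or buffer classes can choose it. Does every geometry have a split on which the offset is harmless?

It does, once tasks are large enough, and the required size can be found exactly. Let $D_{kl}$ be the squared Mahalanobis distance between classes $k$ and $l$. The Bayes rule confuses them with probability $\Phi(-\frac12\sqrt{D_{kl}})$. We construct a split, and one constant per task, for which the sequentially trained head has confusion probability

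$$P_{kl}\le\Phi\Big(-\tfrac12\big(\sqrt{D_{kl}}-\sqrt{D_{\max}/C}\big)\Big)\qquad\text{whenever }D_{kl}\ge D_{\max}/C$$

(Corollary 5.3). The split makes the tasks as internally diverse as possible.

Table 1 compares this with the other ways a split can arise. A class is *recovered* if its own mean is classified correctly, in which case its error vanishes as the feature noise shrinks.

**Table 1.** Worst-case thresholds in $\rho=D_{\max}/D_{\min}$. The second row concerns all but a vanishing fraction of the classes, for $1\ll\ln T\ll C$. The other rows concern every class. $K$ is an absolute constant.

| Split | Correction | Recovery guaranteed | Recovery can fail |
|---|---|---|---|
| arbitrary | none | $\rho<2$ | $\rho\ge2$ |
| random | none | $\rho\le(1-\varepsilon)\sqrt{2C/\ln T}$ | $\rho\ge(1+\varepsilon)\sqrt{2C/\ln T}$ |
| chosen | one scalar per task | $\rho<C$ | $\rho\ge C$ (even $C\ge4$) |
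| chosen | none | $\rho<C/(K\sqrt{\ln C})$ | $\rho\ge C$ |

Choosing the split therefore lowers the required task size from about $\frac12\rho^2\ln T$ to $\rho$. The last row leaves a gap of order $\sqrt{\ln C}$, which we do not close.

**Relation to class ordering and balanced partitions.** The effect of class order on CIL has been studied empirically [Masana et al., 2020, He et al., 2022]. The closest guarantee for the present head is Theorem 4.6 of Khademi Nori and Wang [2026], which imposes a no-aliasing condition on a given split (see Remark 3.4).

General partition theorems give weaker bounds on the quantity that matters here, the *envy* of Section 3. No-dimensional Tverberg theorems [Adiprasito et al., 2020, Har-Peled and Robson, 2023] bring the parts within $O(\sqrt{D_{\max}/C})$ of a common point. Centroids that close control envy only to order $D_{\max}/\sqrt C$. For graphs, Li et al. [2023] obtain balanced partitions whose normalized envy is $O(\sqrt{\ln T/C})$. Our results need, and give, order $D_{\max}/C$, up to the logarithm in the last row.

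Several tools are borrowed. Maximizing within-group scatter is anticlustering [Späth, 1986], and extremal partitions of this kind appear in Tverberg-type problems [Barabanshchikova et al., 2024]. Obtaining constants from longest paths in an envy graph comes from fair division with subsidies [Aragones, 1995, Halpern and Shah, 2019]. Theorem 5.5 uses the vector balancing of Banaszczyk [1998] and Bansal et al. [2019], with recursive bisection as in Doerr and Srivastav [2003].

**Paper roadmap.** Section 2 fixes the model. Section 3 bounds task confusion by envy. Section 4 treats arbitrary and random splits and shows what no split can achieve. Section 5 constructs the good splits. The remaining proofs are in Sections A to D.

## 2 Setup

There are $N=TC$ equally likely classes, with $T,C\ge2$. A *split* partitions the label set $\mathcal Y$ into tasks $\mathcal Y^{(1)},\dots,\mathcal Y^{(T)}$ of size $C$, and $t(k)$ is the task of class $k$. A *random split* cuts a uniformly random class order into consecutive blocks.

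**Assumption 2.1 (Gaussian features, shared covariance).** The features of class $r$ have law $\mathcal N(\mu_r,\Sigma)$, where $\Sigma\succ0$ and the means are distinct. The dimension is arbitrary.

Norms of feature vectors are taken with respect to $\Sigma^{-1}$. Put $D_{kl}=\|\mu_k-\mu_l\|^2$. Let $D_{\max}$ and $D_{\min}$ be its extremes over $k\ne l$, and let $\rho=D_{\max}/D_{\min}$. For a set $B$ of classes with centroid $\bar\mu_B$, define

$$f_B(z):=\frac1{|B|}\sum_{s\in B}\|z-\mu_s\|^2=\|z-\bar\mu_B\|^2+V_B,\tag{1}$$

where $V_B=f_B(\bar\mu_B)$ is the spread of $B$. The difference of two such functions is affine. For $B=\mathcal Y^{(t)}$ we write $f_t,\bar\mu_t,V_t$, and we put $\gamma_{ij}=\|\bar\mu_i-\bar\mu_j\|^2$.

Train each task by softmax cross-entropy on its own classes, with $\ell_2$ penalty $\lambda$ on weights and biases. Let the sample size tend to infinity and then let $\lambda\to0^+$. By Theorem 3.3 of Khademi Nori and Wang [2026], class $r$ of task $t$ receives

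$$w_r=\Sigma^{-1}(\mu_r-\bar\mu_t),\qquad b_r=-\tfrac12\|\mu_r\|^2+\tfrac1{2C}\sum_{s\in\mathcal Y^{(t)}}\|\mu_s\|^2 .$$

**Definition 2.2 (Plain and shifted heads).** For $c\in\mathbb R^T$, the *shifted head* adds $c_t/2$ to every bias of task $t$. Expanding squares, its logits satisfy

$$2\ell_r(z)=f_{t(r)}(z)+c_{t(r)}-\|z-\mu_r\|^2.\tag{2}$$

The *plain head* has $c=0$.

A shifted head keeps the whole weight offset $\Sigma^{-1}(\bar\mu_j-\bar\mu_i)$. If only the weights are penalized, the objective leaves $c$ free, and under gradient descent it is set by the initial biases [Khademi Nori and Wang, 2026, Remark Q.2].

**Definition 2.3 (Confusion and recovery).** Let $P_{kl}=\Pr[\ell_l(Z)>\ell_k(Z)]$ for $Z\sim\mathcal N(\mu_k,\Sigma)$. Class $k$ is *recovered* if $\ell_k(\mu_k)>\ell_l(\mu_k)$ for all $l\ne k$. We write $\mathrm{Rec}$ for the fraction of classes recovered.

**The geometric view.** Replacing $(\Sigma,c)$ by $(\sigma^2\Sigma,c/\sigma^2)$ changes neither $\rho$ nor the decision rule. As $\sigma\to0$, the error on a recovered class tends to zero. An unrecovered class fails to beat some rival with probability at least $1/2$, for every $\sigma$.

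**One negative example.** Put $N-1$ means at mutual squared distance $1$, and one outlier at squared distance $C$ from all of them. Whichever task receives the outlier has its other logits raised, and the plain head recovers no class outside that task (Theorem 4.4). Section 5 shows that, after regrouping and shifting, no geometry of the same diameter has more envy than this one outlier creates.

## 3 Envy and Task Confusion

**Definition 3.1 (Envy).** The envy of class $k$ for task $j$ is

$$e_{kj}:=\big(f_j(\mu_k)+c_j\big)-\big(f_{t(k)}(\mu_k)+c_{t(k)}\big).$$

The envy of the head is $\beta:=\max_{k,j}e_{kj}\ge0$.

By (2),

$$2\big(\ell_k(\mu_k)-\ell_l(\mu_k)\big)=D_{kl}-e_{k,t(l)}.\tag{3}$$

So $k$ is recovered exactly when $e_{k,t(l)}<D_{kl}$ for every $l\ne k$. Envy also controls the weight offset.

**Lemma 3.2 (Envy bounds the offset).** *Let $\tau_t=V_t+c_t$. Then $\gamma_{ij}+|\tau_i-\tau_j|\le\beta$ for all $i,j$.*

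*Proof.* Since $f_j-f_i$ is affine, the average of $e_{kj}$ over $k\in\mathcal Y^{(i)}$ is obtained by evaluating at $\bar\mu_i$. By (1) it equals $\gamma_{ij}+\tau_j-\tau_i$, and it is at most $\beta$. Now exchange $i$ and $j$. ∎

**Theorem 3.3 (Confusion bound).** *For any split and any $c$, every pair $k\neq l$ with $D_{kl}\ge\beta$ satisfies*

$$P_{kl}\le\Phi\Big(-\tfrac12\big(\sqrt{D_{kl}}-\sqrt\beta\big)\Big).$$

*Proof.* Let $i=t(k)$ and $j=t(l)$. Under class $k$, the score $\ell_k-\ell_l$ is Gaussian. By (3) its mean is at least $(D_{kl}-\beta)/2\ge0$. Its standard deviation is

$$\|(\mu_k-\mu_l)-(\bar\mu_i-\bar\mu_j)\|\le\sqrt{D_{kl}}+\sqrt{\gamma_{ij}},\tag{4}$$

which is at most $\sqrt{D_{kl}}+\sqrt\beta$ by Lemma 3.2. Divide the first bound by the second. If the standard deviation is zero, then $P_{kl}=0$. ∎

*Remark 3.4 (No-aliasing does not replace envy).* The no-aliasing condition of Khademi Nori and Wang asks that $D_{kl}\ge\kappa^2\gamma_{ij}$ on cross-task pairs, with $\kappa>1$. The outlier example has every $\gamma_{ij}<2/C$ (Section A), so for $C>2$ it satisfies this condition with $\kappa^2=C/2$. Yet $\mathrm{Rec}\le1/T$ at every noise level. Their Theorem 4.6 also fixes a bound $V_{\max}$ on the spreads. Averaging $D_{kl}$ over two tasks then gives $(\kappa^2-1)\gamma_{ij}\le2V_{\max}$, so those hypotheses keep the margin bounded. Theorem 3.3 holds at every margin.

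## 4 Negative and Conditional Results

We first consider a learner that has no control over the split.

**Theorem 4.1 (Arbitrary splits).** *If $\rho<2$, the plain head recovers every class under every split. For every $\rho\ge2$, some configuration of ratio $\rho$ has a split on which the plain head has $\mathrm{Rec}\le1/T$.*

Larger tasks thus give no protection against an adversary. They do help when the class order is shuffled.

**Theorem 4.2 (Random splits).** *Let $T\to\infty$ and $C/\ln T\to\infty$. Fix $\varepsilon\in(0,1)$ and put $\rho^\star=\sqrt{2C/\ln T}$. For the plain head under a random split:*

1. *$\mathbb E\,\mathrm{Rec}\to1$, uniformly over configurations with $\rho\le(1-\varepsilon)\rho^\star$;*
2. *for any $\rho\ge(1+\varepsilon)\rho^\star$, there are configurations of ratio $\rho$ with $\mathbb E\,\mathrm{Rec}\to0$.*

The next result identifies what shuffling guarantees with no condition on the geometry. Let $\mathrm{Acc}$ be the test accuracy of the plain head, with ties resolved by position in the class order. Let $\mathrm{Acc}^\star$ be the Bayes accuracy.

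**Theorem 4.3 (Accuracy floor of a random order).** *As $T\to\infty$ and $C/\ln T\to\infty$,*

$$\inf\frac{\mathbb E\,\mathrm{Acc}}{\mathrm{Acc}^\star}=\frac{1+o(1)}{T\ln T},$$

*where the infimum is over all configurations satisfying Assumption 2.1.*

Picking a task uniformly at random and using only its head achieves at least $\mathrm{Acc}^\star/T$. Comparing logits across tasks can therefore be worse than ignoring them, by a factor $\ln T$, even on average over class orders.

Finally, choosing the split has limits of its own.

**Theorem 4.4 (Limits of every split).** *Let $T\ge2$ and $\rho\ge C$.*

1. *There is a configuration of ratio $\rho$ on which the plain head has $\mathrm{Rec}\le1/T$ for every split.*
2. *If $C\ge4$ is even, there is a configuration of ratio $\rho$ on which no split and no $c\in\mathbb R^T$ recover every class.*

The first configuration is the outlier example. The second consists of two clusters whose sizes cannot be shared evenly among the tasks. Proofs are in Sections B and C.

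## 5 A Regrouping Fix

**Definition 5.1 (Maximum-scatter split).** A *maximum-scatter split* is one that maximizes

$$\Psi=\sum_{t=1}^T\ \sum_{\{k,s\}\subset\mathcal Y^{(t)}}D_{ks}.$$

**Theorem 5.2 (Envy after regrouping).** *For every configuration and every maximum-scatter split, there is $c\in\mathbb R^T$ with $\beta\le D_{\max}/C$. For any $\eta>0$, a split and constants with $\beta\le(1+\eta)D_{\max}/C$ can be computed from the $D_{kl}$ in $\mathrm{poly}(N,1/\eta)$ arithmetic operations.*

*Proof.* On the complete directed graph of tasks, give the edge $i\to j$ the weight

$$a_{ij}=\max_{k\in\mathcal Y^{(i)}}\big(f_j(\mu_k)-f_i(\mu_k)\big)-D_{\max}/C .$$

Take a simple cycle $t_1,\dots,t_m$, with indices modulo $m$. Let $k_p\in\mathcal Y^{(t_p)}$ attain the maximum in $a_{t_pt_{p+1}}$, and move each $k_p$ to task $t_{p+1}$. Task sizes are preserved. Task $t_{p+1}$ gains $k_p$ and loses $k_{p+1}$, so its contribution to $\Psi$ changes by

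$$Cf_{t_{p+1}}(\mu_{k_p})-D_{k_pk_{p+1}}-Cf_{t_{p+1}}(\mu_{k_{p+1}}).$$

Summing over $p$ and reindexing the last term gives

$$\Delta\Psi=C\sum_p a_{t_pt_{p+1}}+\sum_p\big(D_{\max}-D_{k_pk_{p+1}}\big)\ \ge\ C\sum_p a_{t_pt_{p+1}}.$$

By maximality, no cycle has positive weight.

Let $c_i$ be the largest weight of a walk starting at $i$, the empty walk included. It is finite, and $c_i\ge a_{ij}+c_j$ for all $j\ne i$. This says that $e_{kj}\le D_{\max}/C$ for all $k\in\mathcal Y^{(i)}$.

For the algorithm, replace $D_{\max}$ by $(1+\eta)D_{\max}$ in $a_{ij}$ and start from any split. While the Bellman–Ford algorithm finds a positive cycle, move classes along it. Each move raises $\Psi$ by at least $2\eta D_{\max}$. Since $0\le\Psi\le NCD_{\max}/2$, there are at most $NC/(4\eta)$ moves. Then define $c$ as before. ∎

**Corollary 5.3 (Task confusion after regrouping).** *Every configuration has a split and a shifted head such that*

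$$P_{kl}\le\Phi\Big(-\tfrac12\big(\sqrt{D_{kl}}-\sqrt{D_{\max}/C}\big)\Big)\qquad\text{whenever }D_{kl}\ge D_{\max}/C.$$

*This head recovers every class if $\rho<C$.*

This follows from Theorems 3.3 and 5.2 and from (3). By Theorem 4.4(2), the condition $\rho<C$ is exact for every $T\ge2$ and every even $C\ge4$. Taking $\rho=C$ there also shows that the bound $D_{\max}/C$ in Theorem 5.2 cannot be lowered.

The constants above depend on all tasks jointly. At the price of a factor of two, each task can compute its own.

**Corollary 5.4 (Task-local constants).** *Under a maximum-scatter split, the choice $c_t=-V_t$ has envy at most $2D_{\max}/C$. If all means are equidistant from the global centroid, the plain head has envy at most $3D_{\max}/C$.*

*Proof.* Take $c$ and $\beta$ from Theorem 5.2. Replacing $c_t$ by $c_t-\tau_t=-V_t$ changes each $e_{kj}$ by at most $\beta$, by Lemma 3.2.

If $\|\mu_k-\bar\mu_{\mathcal Y}\|=R$ for all $k$, then $V_t=R^2-\|\bar\mu_t-\bar\mu_{\mathcal Y}\|^2$. Since $\bar\mu_{\mathcal Y}$ is the average of the task centroids, $\|\bar\mu_t-\bar\mu_{\mathcal Y}\|^2\le\max_j\gamma_{tj}\le\beta$. The $V_t$ therefore differ by at most $\beta$, and dropping the constants costs at most one more $\beta$. ∎

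For general geometries, a different split dispenses with the constants.

**Theorem 5.5 (Regrouping with no correction).** *There is an absolute constant $K$ with the following property. Put $\delta=K(\ln C)^{1/4}\sqrt{D_{\max}/C}$. Every configuration has a split, computable in expected polynomial time, whose plain head satisfies*

$$P_{kl}\le\Phi\Big(-\tfrac12\big(\sqrt{D_{kl}}-4\delta\big)\Big)\qquad\text{whenever }\sqrt{D_{kl}}\ge4\delta.$$

*This head recovers every class if $\rho<C/(16K^2\sqrt{\ln C})$.*

The bound is free of $T$ because it suffices to balance each task at its own class means. A task can threaten class $k$ only through a member close to $k$, and balance at that member transfers to $k$. The construction also works without advance knowledge of future classes.

**Corollary 5.6 (Regrouping within a buffer).** *Let classes arrive in uniformly random order. Cut the stream at fixed positions into windows whose lengths are multiples of $C$ and at least $C^2\ln N$. One can split each window using only its own class means so that the conclusion of Theorem 5.5 holds for all $N$ classes, with probability at least $1-2N^{-6}$.*

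Both statements are proved in Section D.

## References

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64, 2020.

E. Aragones. A derivation of the money Rawlsian solution. *Social Choice and Welfare*, 12, 1995.

W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12, 1998.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

P. Barabanshchikova, G. Ivanov, and A. Polyanskii. Tight colorful no-dimensional Tverberg theorem. Preprint, 2024.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

B. Doerr and A. Srivastav. Multicolour discrepancies. *Combinatorics, Probability and Computing*, 12, 2003.

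D. Halpern and N. Shah. Fair division with subsidy. In *SAGT*, 2019.

S. Har-Peled and E. W. Robson. No-dimensional Tverberg partitions revisited. arXiv:2306.01678, 2023.

C. He, R. Wang, and X. Chen. Rethinking class orders and transferability in class incremental learning. *Pattern Recognition Letters*, 161, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

M. Khademi Nori and G. Wang. The structural bias of $\ell_2$-regularized cross-entropy heads in class-incremental learning: Characterization, limits, and a gauge-anchoring fix. In *NeurIPS*, 2026. arXiv:2612.10452.

L. Li, E. Micha, A. Nikolov, and N. Shah. Partitioning friends fairly. In *AAAI*, 2023.

M. Masana, B. Twardowski, and J. van de Weijer. On class orderings for incremental learning. arXiv:2007.02145, 2020.

H. Späth. Anticlustering: Maximizing the variance criterion. *Control and Cybernetics*, 15, 1986.

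## Discussion

The harm done by the structural bias is governed by envy, which can be computed from the class means and covariance before any head is trained. Shuffling makes the typical envy decay like $C^{-1/2}$, whereas regrouping makes it decay like $C^{-1}$. Once $C>\rho$, the weight offset can stay in the head and every class is still recovered.

## Limitations

**Scope.** All results concern the population head in the limit $\lambda\to0^+$. We make no claim for fixed weight decay or finite samples, and we report no experiments. Regrouping requires control over the split, at least within a buffer.

**Sharpness.** The thresholds are worst-case, and the lower-bound configurations have dimension growing with $N$. Exactness of the threshold $\rho=C$ for shifted heads is proved for even $C\ge4$. For the plain head on general geometries, we do not know whether the factor $\sqrt{\ln C}$ is necessary.

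## A Standing conventions

**Grouped configurations.** Partition the classes into *groups*, and let $U(k)$ be the group of $k$. Take $\Sigma=I$ and an orthonormal family containing a vector $p_k$ for each class and a vector $q_U$ for each group. Set

$$\mu_k=\big(p_k+\sqrt{\rho-1}\,q_{U(k)}\big)/\sqrt2 .$$

Distinct classes have $D_{kl}=1$ within a group and $D_{kl}=\rho$ across groups.

Fix a group $U$ and put $u_t=|U\cap\mathcal Y^{(t)}|$. For $k\in U$ in task $i$ and for $j\ne i$, we have $Cf_j(\mu_k)=u_j+\rho(C-u_j)$ and $Cf_i(\mu_k)=u_i-1+\rho(C-u_i)$. Hence

$$Ce_{kj}=(\rho-1)(u_i-u_j)+1+C(c_j-c_i).\tag{5}$$

By (3), recovery of $k$ requires $e_{kj}<1$ if $u_j\ge1$, and $e_{kj}<\rho$ if $u_j=0$.

With two groups, $\gamma_{ij}=1/C+(\rho-1)(u_i-u_j)^2/C^2$ for $i\neq j$. This gives the bound used in Remark 3.4.

**Cited tools.**

- *Hoeffding [1963].* The mean of $n$ draws without replacement from a population in $[0,M]$ exceeds its expectation by $s$ or more with probability at most $e^{-2ns^2/M^2}$. The same holds for the lower tail.
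- *Moderate deviations* [Dembo and Zeitouni, 1998, Theorem 3.7.1]. If $y/\sqrt C\to\infty$ and $y/C\to0$, then $\Pr[\mathrm{Bin}(C,\frac12)\le C/2-y]=e^{-(2+o(1))y^2/C}$.
- *The Gram–Schmidt walk* [Bansal et al., 2019]. Given vectors $v_1,\dots,v_n$ of Euclidean norm at most $1$ and a point $\xi^0\in[-1,1]^n$, one can sample $\xi\in\{\pm1\}^n$ in polynomial time so that $Y=\sum_s(\xi_s-\xi^0_s)v_s$ satisfies $\mathbb E e^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

## B Proofs of Theorems 4.1 and 4.4: deterministic splits

### B.1 Proof of Theorem 4.1

Pairs within a task satisfy (3) with zero envy. For $l$ in a task $j\ne t(k)$,

$$Ce_{kj}\le D_{kl}+(C-1)(D_{\max}-D_{\min}).$$

If $\rho<2$, then $D_{\max}-D_{\min}<D_{\min}\le D_{kl}$, so $e_{kj}<D_{kl}$.

For $\rho\ge2$, take two groups with $|U|=(T-1)C+1$. Fill the first $T-1$ tasks from $U$, so that $u_T=1$. For $k$ in any of those tasks, (5) gives $Ce_{kT}=(\rho-1)(C-1)+1\ge C$. So $k$ is not recovered. ∎

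### B.2 Proof of Theorem 4.4

*Part 1.* Take two groups with $|U|=N-1$. In any split, one task $j$ has $u_j=C-1\ge1$, and every other task has $u_i=C$. For $k$ outside task $j$, (5) gives $Ce_{kj}=\rho\ge C$.

*Part 2.* Write $C=2h$ with $h\ge2$. Take two groups with $|U|=Th-1$, and suppose some split and some $c$ recover every class. Call task $t$ *mixed* if $0<u_t<C$.

Suppose $u_i>u_j$. Choose $k\in U$ in task $i$ and $l\notin U$ in task $j$. Applying (5) to each of the two groups and adding cancels the constants:

$$C(e_{kj}+e_{li})=2(\rho-1)(u_i-u_j)+2.\tag{6}$$

If both tasks are mixed, recovery makes the left side less than $2C$, while the right side is at least $2\rho\ge2C$. So all mixed tasks have the same count $u$.

If exactly one of the two tasks is mixed, the left side of (6) is less than $C(\rho+1)$. Therefore

$$u_i-u_j<h+\frac{C-1}{\rho-1}\le h+1.$$

So a task of count $0$ forces $u\le h$, and a task of count $C$ forces $u\ge h$. Four cases remain.

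- No task is mixed, or both counts $0$ and $C$ occur. Then every count is a multiple of $h$.
- All tasks are mixed. Then $T$ divides $|U|$.
- Only the counts $0$ and $u$ occur, and both do. Then $|U|\le(T-1)h$.
- Only the counts $C$ and $u$ occur, and both do. Then $|U|\ge Th$.

Each case contradicts $|U|=Th-1$, because $T,h\ge2$. ∎

## C Proofs of Theorems 4.2 and 4.3: random splits

### C.1 Proof of Theorem 4.2

*Part 1.* Normalize $D_{\min}=1$. Fix a class $k$, condition on its task $i$, and let $m$ be the average of $D_{ks}$ over $s\ne k$.

Each task $j\ne i$ is a uniform $C$-subset of the other classes. Hoeffding's inequality gives

$$\Pr\Big[\max_{j\ne i}f_j(\mu_k)\ge m+1-\tfrac\varepsilon2\Big]\le Te^{-2C(1-\varepsilon/2)^2/\rho^2}\le T^{\,1-(1-\varepsilon/2)^2/(1-\varepsilon)^2}\to0.$$

The average of $D_{ks}$ over the other $C-1$ members of task $i$ is at least $m-\varepsilon/4$, except with probability

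$$e^{-(C-1)\varepsilon^2/(8\rho^2)}\le T^{-\varepsilon^2/32}.$$

The value $f_i(\mu_k)$ is at least this average minus $\rho/C$, and $\rho/C\to0$. So with probability tending to one, every $e_{kj}$ is at most $1-\varepsilon/4+\rho/C<1$, and $k$ is recovered.

*Part 2.* Assign the classes to two groups by independent fair coins, independently of the split. Put $x=C/\rho^\star=\sqrt{(C\ln T)/2}$, and fix $\eta>0$ with $(1+\varepsilon)(1-2\eta)>1$. Condition on the split and on the group $U$ of a class $k$ in task $i$.

The count $u_i$ has law $1+\mathrm{Bin}(C-1,\frac12)$. By Chebyshev's inequality, $u_i\ge C/2-\eta x$ with probability tending to one.

The other counts are independent with law $\mathrm{Bin}(C,\frac12)$. By moderate deviations, and since $2^{-C}$ is eventually smaller than every fixed power of $1/T$,

$$\Pr\big[1\le u_j\le C/2-(1-\eta)x\big]=T^{-(1-\eta)^2+o(1)}.$$

So with probability tending to one, some $j\ne i$ has its count in this range. For large $T$, (5) then gives

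$$Ce_{kj}\ge(\rho-1)(1-2\eta)\,C/\rho^\star\ge C,$$

where we used $\rho^\star\to\infty$. Thus $k$ is not recovered.

Hence $\mathbb E\,\mathrm{Rec}\to0$ on average over group assignments. Both groups are nonempty with probability tending to one, so some assignment of ratio exactly $\rho$ has the same property. ∎

### C.2 Proof of Theorem 4.3

*Lower bound.* Fix a feature vector $z$ at which the scores $s_r=-\frac12\|z-\mu_r\|^2$ are distinct. This holds for almost every $z$. Relabel so that $s_1>s_2>\dots>s_N$, making class $1$ the Bayes prediction. By (2), the logit of a class is its score minus the mean score of its task. Let $\pi_r$ be the probability, over the class order, that $r$ is predicted at $z$.

We claim that $\pi_1\ge\pi_r$. Suppose $r\ne1$ wins under some order. Then $1$ and $r$ lie in different tasks. Exchange their positions, and put $\Delta=s_1-s_r$. The logit at the winning position rises by $(1-1/C)\Delta$. No other position's logit rises by more than $\Delta/C$. Since $C\ge2$, the same position still wins, and it now holds class $1$. The exchange is injective on orders, which proves the claim.

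The winner has the best score in its task. So, for $R\le N$, a class of rank above $R$ can win only if some task contains none of the classes $1,\dots,R$. This has probability at most $T(1-1/T)^R$. Therefore

$$\pi_1\ge\frac{1-Te^{-R/T}}{R}.$$

This also holds for $R>N$, since $\pi_1\ge1/N$. Taking $R=\lceil T(\ln T+\ln\ln T)\rceil$ gives $\pi_1\ge(1-o(1))/(T\ln T)$, uniformly in $z$. Multiply by the posterior probability of class $1$ and integrate over $z$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and put $J=\lceil C/((1-\varepsilon)\ln T)\rceil$, so that $J\to\infty$. Assign each class $k\in\{1,\dots,N\}$ independently and uniformly to one of $J$ groups. With orthonormal $q_U$ and $\Sigma=I$, set

$$\mu_k=(1+\eta2^k)\,q_{U(k)} .$$

Here $\eta>0$ is small, and the implied constants below depend only on $N$. For $k\in U$, we have $D_{ks}=O(\eta^2)$ if $s\in U$, and $D_{ks}=2+2\eta(2^k+2^s)+O(\eta^2)$ otherwise. Thus

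$$Cf_t(\mu_k)=(2+2\eta2^k)(C-u_t)+2\eta\sum_{s\in\mathcal Y^{(t)}\setminus U}2^s+O(\eta^2).$$

Suppose some task has $u_t=1$. Among such tasks, let $j$ maximize the displayed sum over $s$. It is unique, since distinct sets have distinct sums of powers of two. Let $l$ be its one member of $U$.

For any other $k\in U$, lying in task $i$, we get $Ce_{kj}\ge2-O(\eta)$ if $u_i\ge2$, and $Ce_{kj}\ge2\eta-O(\eta^2)$ if $u_i=1$. For small $\eta$, both exceed $CD_{kl}=O(\eta^2)$. So every class of $U$ except $l$ is strictly beaten at its own mean.

Now replace $\Sigma$ by $\sigma^2I$ and let $\sigma\to0$. The accuracy on those classes tends to $0$, while $\mathrm{Acc}^\star\to1$. Writing $E_U$ for the event that no task has $u_t=1$, we obtain

$$\limsup_{\sigma\to0}\ \mathbb E\,\mathrm{Acc}\le\frac JN\Big(1+\mathbb E\big[|U|\,\mathbf 1_{E_U}\big]\Big),$$

where the expectations include the group assignment.

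The counts $u_t$ are independent with law $\mathrm{Bin}(C,1/J)$, and

$$\Pr[u_t=1]=\frac CJ\Big(1-\frac1J\Big)^{C-1}=T^{-1+\varepsilon+o(1)}.$$

Hence $\Pr[E_U]\le\exp(-T^{\varepsilon+o(1)})$. Also $\mathbb E|U|^2=O(T^2\ln^2T)$, with an absolute constant. By Cauchy–Schwarz, $\mathbb E[|U|\mathbf 1_{E_U}]\to0$.

Some assignment and some $\sigma$ therefore give a ratio of at most $(1+o(1))/((1-\varepsilon)T\ln T)$. Let $\varepsilon\to0$. ∎

## D Proofs of Theorem 5.5 and Corollary 5.6: the plain head

Throughout, $K_0,K_1$ are absolute constants. For nonempty sets of classes $P\subset B$, put

$$\operatorname{dev}(P,B)=\max_{k\in B}\big|f_P(\mu_k)-f_B(\mu_k)\big|.$$

By (1), the averages of the affine function $f_P-f_B$ over $B$ and over $P$ differ by $2\|\bar\mu_P-\bar\mu_B\|^2$. Therefore

$$\|\bar\mu_P-\bar\mu_B\|^2\le\operatorname{dev}(P,B).\tag{7}$$

### D.1 One bisection

**Lemma D.1.** *Let $|B|=n\ge4$, and let $n'$ be an integer in $[n/3,2n/3]$. In expected polynomial time, $B$ can be divided into parts of sizes $n'$ and $n-n'$ such that each part $P$ satisfies*

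$$\operatorname{dev}(P,B)\le K_1D_{\max}\frac{\sqrt{\ln n}}{n}.$$

*Proof.* Whiten the features and rescale so that the means in $B$ have diameter $1$. Put $x_s=\mu_s-\bar\mu_B$, so that $\|x_s\|\le1$. Define

$$v_s=\tfrac1{\sqrt3}\big(x_s,\ \|x_s\|^2,\ 1\big),\qquad\theta_k=\sqrt3\,\big(-2x_k,\ 1,\ \|x_k\|^2\big).$$

Then $\|v_s\|\le1$, $\|\theta_k\|^2\le18$, and $\langle\theta_k,v_s\rangle=D_{ks}$.

Run the Gram–Schmidt walk from the constant vector $\xi^0_s=2n'/n-1$, and let $S=\{s:\xi_s=1\}$. Apply its sub-Gaussian bound to the $n$ directions $\theta_k$ and to the last coordinate. By a union bound, with probability at least $1/2$,

$$\Big|\sum_{s\in S}D_{ks}-\frac{n'}n\sum_{s\in B}D_{ks}\Big|\le K_0\sqrt{\ln n}\quad\text{for all }k\in B,\qquad\big||S|-n'\big|\le K_0\sqrt{\ln n}.$$

Repeat until these inequalities hold. Then add or remove classes until $|S|=n'$. Each such change alters each sum by at most $1$, so the first deviation is now at most $2K_0\sqrt{\ln n}$. The complement of $S$ has the opposite deviation. Dividing by the part size, which is at least $n/3$, and undoing the rescaling proves the lemma. ∎

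### D.2 Recursion

Starting from $\mathcal Y$, use Lemma D.1 to divide each set of $mC$ classes, $m\ge2$, into sets of $\lfloor m/2\rfloor C$ and $\lceil m/2\rceil C$ classes. The final sets are the tasks.

Task $t$ lies at the bottom of a chain $\mathcal Y^{(t)}=B_0\subset B_1\subset\dots\subset B_L=\mathcal Y$ with $|B_a|\ge(3/2)^aC$. The function $\sqrt{\ln n}/n$ decreases for $n\ge2$, and $\ln((3/2)^aC)\le(a+1)\ln C$. Hence, for a suitable absolute constant $K$,

$$\sum_{a=1}^L\sqrt{\operatorname{dev}(B_{a-1},B_a)}\le\sqrt{\frac{K_1D_{\max}\sqrt{\ln C}}{C}}\ \sum_{a\ge1}(a+1)^{1/4}\Big(\frac23\Big)^{a/2}\le\delta.\tag{8}$$

In particular, the deviations themselves sum to at most $\delta^2$.

Put $g_t=f_t-f_{\mathcal Y}$. A class of task $t$ belongs to every set of the chain. Telescoping, and using (7) for the centroids, gives

$$|g_t(\mu_k)|\le\delta^2\quad\text{for }k\in\mathcal Y^{(t)},\qquad\|\bar\mu_t-\bar\mu_{\mathcal Y}\|\le\delta.\tag{9}$$

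### D.3 From each task's own classes to all pairs

Fix $k$ in task $i$ and $l$ in task $j$, and put $s=\sqrt{D_{kl}}$. By (1) and (9), the affine function $g_j$ is $2\delta$-Lipschitz. Thus

$$e_{kj}=g_j(\mu_k)-g_i(\mu_k)\le g_j(\mu_l)+2\delta s-g_i(\mu_k)\le2\delta^2+2\delta s.$$

By (3), the score $\ell_k-\ell_l$ under class $k$ has mean at least

$$\tfrac12\big(s^2-2\delta s-2\delta^2\big)\ \ge\ \tfrac12(s-4\delta)(s+2\delta).$$

By (4) and (9), its standard deviation is at most $s+2\delta$. For $s\ge4\delta$, this gives the stated bound on $P_{kl}$. If $D_{\min}>16\delta^2$, every such mean is positive, so every class is recovered. This proves Theorem 5.5. ∎

### D.4 Proof of Corollary 5.6

Each window $W$ is a uniform subset of $\mathcal Y$ of its size. For each class $k$, Hoeffding's inequality gives

$$\Pr\big[|f_W(\mu_k)-f_{\mathcal Y}(\mu_k)|>2D_{\max}/C\big]\le2e^{-8|W|/C^2}\le2N^{-8}.$$

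There are at most $N^2$ pairs $(W,k)$. So with probability at least $1-2N^{-6}$, every window satisfies $\operatorname{dev}(W,\mathcal Y)\le2D_{\max}/C$.

Run the recursion of Section D.2 inside each window. Each chain gains the final link $W\subset\mathcal Y$, which adds at most $\sqrt{2D_{\max}/C}$ to the left side of (8). With $K$ chosen large enough to absorb this term, (9) holds for every task, and Section D.3 applies unchanged. ∎
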